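\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P^1}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\n}{\mathbf n}
\newcommand{\dist}{\mathbf d}
\newcommand{\met}{\mathbf g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Cof}{Cof}

\begin{document}

\title{Rigidity of Closed Surfaces with Isometric Offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Level set models for the matching of thin shells measure tangential distortion on all offsets of a surface in a narrow band, and allow these offsets to slide over one another. It is shown that this intrinsic information determines the shape. Two closed real-analytic surfaces in $\R^3$, of any genus, are congruent if their offsets at distance $c$ are isometric for all small $c$. The same holds for smooth surfaces whose Gauss curvature has zero as a regular value. No relation between the isometries of different offsets is assumed, and in both classes an isometry of the surfaces themselves is known to be insufficient. The proof classifies the possible sliding along parabolic curves by means of an algebraic surface with two rulings. As an application, the zeros of the narrow band membrane energy of Iglesias, Rumpf and Scherzer are determined.
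\end{abstract}

\maketitle

\section{Introduction}
We consider two closed surfaces $\M_1,\M_2$ in $\R^3$ whose offsets $\M_1^c$ and $\M_2^c$ are isometric for every small signed distance $c$, and ask whether they must be congruent. The question comes from the matching model of Iglesias, Rumpf and Scherzer \cite{IRS}. There the surfaces are represented by their signed distance functions. A penalty term asks a deformation to map $\M_1^c$ to $\M_2^c$ for all $c$ in a band, and a membrane term asks it to do so isometrically. A separate bending term is added to make the model sensitive to shape. Our question is whether the first two terms can vanish for different shapes.

If a single correspondence between $\M_1$ and $\M_2$, extended along the normals, were an isometry of all offsets, differentiation in $c$ would show that it preserves the second fundamental form. But the membrane energy does not see normal derivatives. Each offset may be matched by its own isometry, so that the band behaves like a stack of inextensible sheets which are free to slide. Such a stack can change shape: this happens for closed curves in the plane, and for open surfaces in space.

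We prove that for closed surfaces it cannot, provided that the Gauss curvature vanishes to finite order in the sense of Section \ref{sec:type}. This covers every real-analytic surface and an open and dense set of smooth surfaces, immersed or embedded, with no restriction on the genus or on the sign of the curvature. More precisely, for all $c$ outside a discrete set, \emph{every} isometry $\M_1^c\to\M_2^c$ comes from a congruence of $\M_1$ and $\M_2$ (Theorem \ref{thm:main}). We do not settle the case in which the curvature vanishes to infinite order somewhere.

The proof has two parts. The difference of the second fundamental forms is the strain of a vector field, the sliding velocity, and two divergence identities reduce the problem to the behaviour of this field on the curves where the curvature changes sign. The normal lines along such a curve sweep out a strip, on which certain intrinsic quantities are polynomial along two families of lines, one for each surface. If the curve slides, the two families differ. The strip is then forced to be algebraic, and this eventually leaves only the parallel circles of a surface of revolution.

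\paragraph*{\bf Related work.}
Existence of minimizers for the narrow band model is proved in \cite{IRS}. A symmetric version and its scaling limits are studied by Iglesias \cite{Igl}. We have not found the present question in the literature.

The metric of a single closed surface determines it in some classical cases. For ovaloids this is due to Cohn-Vossen, and Herglotz \cite{Her} gave a proof by an integral formula. We use his pointwise inequality where the curvature is positive. Alexandrov \cite{Ale} proved rigidity of analytic tight surfaces. Nirenberg \cite{Nir} and Han and Khuri \cite{HK} treated smooth tight surfaces whose curvature has zero as a regular value, under conditions on the closed asymptotic curves. In higher dimensions one metric already suffices under a mild hypothesis, by a theorem of Sacksteder \cite{Sac}.

In $\R^3$ these results do not extend to either of our two classes. Ghomi, Qiu, Raffaelli and Zhang \cite{GQRZ} recently constructed, in every positive genus, uncountably many isometric and noncongruent smooth tight surfaces whose curvature has zero as a regular value. Bobenko, Hoffmann and Sageman-Furnas \cite{BHS} constructed noncongruent analytic tori with the same metric and even the same mean curvature. Known uniqueness results with additional data, such as the mean curvature \cite{LT} or the third fundamental form \cite{DG,DJV}, compare these data under one fixed isometry. In our problem no such correspondence is given.

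Recovering an extrinsic geometry from a family of metrics with an unknown shift vector is also the subject of the thin sandwich problem of general relativity \cite{BSW,BF}. Our sliding field is such a shift, the lapse being equal to one. Two further ideas are borrowed: embedding by eigenfunctions \cite{BBG} in Lemma \ref{lem:family}, and a count of dimensions modelled on Siegel's proof of algebraic dependence \cite{Sie} in Lemma \ref{lem:translation}.

\paragraph*{\bf Outline.}
Section 2 arranges the isometries in smooth families and derives the equations for the sliding field. Section 3 classifies sliding along parabolic curves. Section 4 contains the rigidity theorem, its consequences for the matching energy, and examples.

\paragraph*{\bf Some useful notation.}
\begin{itemize}
\item $\M_1,\M_2$ are closed connected $C^\infty$ surfaces immersed in $\R^3$, with unit normal fields $\n_1,\n_2$. A congruence is an isometry of $\R^3$ which carries $\M_1$ to $\M_2$ and $\n_1$ to $\n_2$.
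\item $g$ and $S=D\n_1$ are the metric and shape operator of $\M_1$, and $H=\tr S$, $K=\det S$. A tilde marks the corresponding quantity on $\M_2$.
\item $I_0$ is the largest open interval about $0$ on which $1+cS$ and $1+c\tilde S$ are everywhere invertible.
\item $\J$ is the rotation by $\pi/2$ in the tangent plane, and $\Cof B=(\tr B)1-B$ for a symmetric tensor $B$.
\item A dot denotes $\partial_c$ and a prime denotes $\partial_x$. A function is flat along a curve if it vanishes there to infinite order.
\end{itemize}

\section{Isometric matching of offsets}

\subsection{Offsets and surfaces of finite type}\label{sec:type}
For $c\in I_0$ we parametrize $\M_1^c$ over $\M_1$ by $p\mapsto p+c\,\n_1(p)$. Its fundamental forms, area element and Gauss curvature are
\begin{equation}\label{eq:offset}
\begin{gathered}
g_c=g\big((1+cS)\,\cdot\,,(1+cS)\,\cdot\,\big),\qquad h_c=\tfrac12\dot g_c,\\
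dA_c=(1+cH+c^2K)\,dA,\qquad K_c\,dA_c=K\,dA .
\end{gathered}
\end{equation}
Call a zero of $K$ \emph{regular of order} $k\geq1$ if, in some local coordinates $(x,y)$, $K$ is the product of $y^k$ and a smooth function without zeros. The regular zeros form a one-dimensional submanifold, whose components we call \emph{parabolic curves}. The order is constant on each of them. Let $\mathcal N$ be the set of the remaining zeros. We say that $\M_1$ is of \emph{finite type} if $\mathcal N$ is finite and each parabolic curve has finite length.

A closed real-analytic surface is of finite type, because $K$ is analytic and not identically zero. So is a smooth surface for which $0$ is a regular value of $K$, which is an open and dense condition \cite{BW}. The property is intrinsic, and by \eqref{eq:offset} it passes to offsets.

\subsection{Smooth families of isometries}
The isometries in our question are not assumed to depend on $c$ in any regular way. The following lemma allows us to differentiate them nevertheless.

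\begin{lemma}\label{lem:family}
There is a set $\Sigma\subset I_0$, without accumulation points in $I_0$, with the following property. If $c_1\in I_0\setminus\Sigma$, every isometry $(\M_1,g_{c_1})\to(\M_2,\tilde g_{c_1})$ belongs to a smooth family of isometries $\psi_c:(\M_1,g_c)\to(\M_2,\tilde g_c)$, defined for $c$ near $c_1$.
\end{lemma}

\begin{proof}
It suffices to work near a given $c_0\in I_0$. Choose $\Lambda$ outside the Laplace spectra of $g_{c_0}$ and $\tilde g_{c_0}$, so large that the eigenfunctions with eigenvalues below $\Lambda$ embed each surface. By analytic perturbation theory \cite[Chapter VII]{Kato} and elliptic regularity, the spans of these eigenfunctions have orthonormal bases which depend analytically on $c$ near $c_0$, in every $C^m$ norm. If their dimensions differ there are no isometries. Otherwise we obtain embeddings $\Phi_c,\tilde\Phi_c$ into the same $\R^N$.

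An isometry $\psi$ satisfies $\tilde\Phi_c\circ\psi=Q\Phi_c$ for some $Q\in\mathrm O(N)$. Consequently, for all polynomials $P$ on $\R^N$,
\[
\int P(Q\Phi_c)\,dA_c=\int P(\tilde\Phi_c)\,d\tilde A_c,\qquad
\int |d(P(Q\Phi_c))|^2_{g_c}\,dA_c=\int |d(P(\tilde\Phi_c))|^2_{\tilde g_c}\,d\tilde A_c .
\]
Conversely, suppose that $(c,Q)$ satisfies these equations. By the first, $\psi=\tilde\Phi_c^{-1}\circ Q\Phi_c$ is a well-defined area-preserving diffeomorphism. By the second it preserves all Dirichlet integrals, so it is an isometry.

The equations define a closed real-analytic set of pairs $(c,Q)$. Such a set has a locally finite partition into connected analytic submanifolds, on each of which the function $c$ is either constant or a submersion \cite{Har}. Let $\Sigma$ consist of the constant values. It is locally finite because $\mathrm O(N)$ is compact. Through every point with $c\notin\Sigma$ there passes a smooth section $c\mapsto Q(c)$, which gives the family.
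\end{proof}

\subsection{The sliding field}
Until the end of Lemma \ref{lem:collar} we assume that $\M_1$ is of finite type, and fix a smooth family of isometries $\psi_c$, with $c$ in an open interval $I$. After replacing both surfaces by offsets, $0\in I$. We define the \emph{sliding field} and the \emph{relative second fundamental form} on $\M_1$ by
\[
X_c=(d\psi_c)^{-1}\dot\psi_c,\qquad B_c=h_c-\psi_c^*\tilde h_c .
\]
By the Gauss and Codazzi equations, $B_c$ is a Codazzi tensor of $g_c$, and
\begin{equation}\label{eq:gauss}
\Cof\big(h_c+\psi_c^*\tilde h_c\big):B_c=0 .
\end{equation}
Since $\psi_c(\mathcal N)$ is the fixed finite set $\tilde{\mathcal N}$, we have $X_c=0$ on $\mathcal N$. Likewise $\psi_c$ maps each parabolic curve $\gamma$ onto a parabolic curve $\tilde\gamma$ that does not depend on $c$.

\begin{lemma}\label{lem:shift}
With respect to $g_c$ we have $\nabla X_c=B_c+f_c\J$ for a function $f_c$, and
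\begin{equation}\label{eq:div}
\Div\big((\Cof B_c)X_c\big)=2\det B_c,\qquad
\Div(f_c\J X_c)=K_c|X_c|^2-2f_c^2 .
\end{equation}
If $B_c=0$ on a connected open set for all $c$ in an interval, then on this set each of these $X_c$ is the restriction of an infinitesimal rigid motion of $\R^3$.
\end{lemma}

\begin{proof}
Differentiating $\psi_c^*\tilde g_c=g_c$ gives $\mathcal L_{X_c}g_c=2B_c$, which is the first assertion. The first identity in \eqref{eq:div} follows since $\Cof B_c$ is symmetric and divergence free. For a positive orthonormal frame, the Codazzi equation gives
\[
-K_c\J X_c=R(e_1,e_2)X_c=(e_1f_c)\J e_2-(e_2f_c)\J e_1=-\nabla f_c .
\]
Together with $\Div(\J X_c)=-2f_c$ this is the second identity.

Where $B_c=0$, the map $\psi_c$ preserves both fundamental forms of the offsets, and hence those of $\M_1$ and $\M_2$. Differentiation in $c$ yields $\mathcal L_{X_c}g_0=\mathcal L_{X_c}h_0=0$, and Bonnet's theorem gives the last claim.
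\end{proof}

The first right-hand side in \eqref{eq:div} will turn out to have a sign where $K>0$, and the second has one where $K<0$. What remains to be understood is the boundary between these regions.

\section{Sliding along parabolic curves}

\subsection{Invariants of a parabolic curve}
Let $\gamma$ be a parabolic curve of \emph{odd} order $k$, with a parameter $x$. Extend $x$ to a neighbourhood. There is a second coordinate $y$, vanishing on $\gamma$ and positive where $K>0$, and a function $G$, such that
\begin{equation}\label{eq:G}
K\,dA=y^k\,dy\wedge dx,\qquad dA_c=G\,dy\wedge dx .
\end{equation}
Here we orient the surface by $dy\wedge dx$. We do the same along $\tilde\gamma$, oriented by $\psi_c$.

Let $\zeta(x,c)\in\C$ represent $(1+cS)\gamma'$ in a positive parallel orthonormal frame along $\gamma$. Offsets have parallel tangent planes, so this frame is also parallel along the offset curve. Put
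\[
E=|\zeta|^2,\qquad T=\operatorname{Im}(\bar\zeta\zeta')=\kappa_gE^{3/2},\qquad
\met=E\,dx^2,\qquad \mu=G^{k+1}dx^k ,
\]
where $\kappa_g$ is the geodesic curvature for $g_c$ and $G$ is restricted to $\gamma$. If $s$ is the signed $g_c$-distance to $\gamma$, then $K_c=y^k/G=E^{k/2}G^{-k-1}s^k+O(s^{k+1})$. Thus $\psi_c$ preserves $\met$, $\mu$ and $T\,dx^3$, and it preserves $\zeta\,dx$ up to a unimodular factor depending only on $c$.

All of these are polynomials in $c$. On $\gamma$ we have $G=(1+cH)\,G|_{c=0}$. Where $H=0$, $\zeta$ is independent of $c$. Where $H\neq0$, let $e_1,e_2$ be a positive principal frame with $Se_1=0$, and let $\Theta$ be the angle of $e_1$ in the parallel frame. Then
\begin{equation}\label{eq:zeta}
\zeta=e^{i\Theta}(\alpha+iL),\qquad L=\beta\,(c+r),\qquad T=\Theta'E+\alpha L'-\alpha'L,
\end{equation}
where $r=1/H$, and $\Theta,\alpha,\beta$ are real functions of $x$ alone.

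\subsection{Reduction to translations}

\begin{lemma}\label{lem:translation}
Suppose that $X_c$ does not vanish on $\gamma$ for all $c$. Then $\gamma$ is closed, and there are periodic parameters on $\gamma$ and $\tilde\gamma$ in which $\psi_c(x)=x+t(c)$, with $t$ not constant.
\end{lemma}

\begin{proof}
The maps $\psi_0^{-1}\psi_c$ fix the common zeros of the $X_c$ on $\gamma$, and preserve each component of their complement. Replace $\gamma$ by such a component and $\tilde\gamma$ by its image. We may thus assume that the $X_c$ have no common zero. We shall show that this component is closed, so that it is the original curve.

\smallskip\noindent\emph{Step 1: A degenerate case.}
Let $F=\mu^2/\met^k$, and suppose that $F'\equiv0$. As a rational function of $c$, $F$ has the single zero $-1/H$ in $\C$ if $H\neq0$, and none otherwise. So $H$ is constant, and then $E(x,c)/E(x,0)$ is independent of $x$. The same holds on $\tilde\gamma$. Hence each $\psi_c$ preserves arclength for $g_0$ and $\tilde g_0$ up to a constant factor, which equals one because the total lengths agree. On an arc of finite length this determines $\psi_c$. So $\gamma$ is closed and the lemma holds. From now on $F'\not\equiv0$.

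\smallskip\noindent\emph{Step 2: An algebraic surface.}
The strip $\gamma\times I$ carries the lines $x=\mathrm{const}$ and the lines $\tilde x=\mathrm{const}$, where $\tilde x=\psi_c(x)$. Call a complex differential $\sigma(x,c)\,dx^w$ with smooth coefficient \emph{doubly polynomial} of weight $w$ and degree at most $d$ if both it and its push-forward by $\psi_c$ are polynomials of degree at most $d$ in $c$.

The interior of the zero set of such a differential is a union of lines of either family. So it has the form $O\times I$, with $\psi_c(O)$ independent of $c$. For $x\in\partial O$ the path $\psi_c(x)$ stays in a fixed nowhere dense set and is constant, which we have excluded. Thus a doubly polynomial differential which vanishes on an open set is zero. In particular, quotients of doubly polynomial differentials of equal weight form a field.

Near a point where $X_c\ne0$, $(x,\tilde x)$ are coordinates on a rectangle, and $c$ is strictly monotone on each coordinate line. A doubly polynomial differential of degree at most $d$ which vanishes on a $(d+1)\times(d+1)$ grid vanishes on $d+1$ lines of one family, hence on the rectangle. So those of a given weight form a space of dimension at most $(d+1)^2$. Given four of them, their $\binom{N+3}{3}$ monomials of degree $N$ lie in a space of dimension at most $(Nd+1)^2$, and are linearly dependent for large $N$. The field therefore has transcendence degree at most two.

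With $d$ denoting differentiation along $\gamma$, define the one-forms
\[
\xi=\frac{\mu}{\met^{(k-1)/2}},\qquad
\lambda^+=d\log\frac{\mu}{(\zeta\,dx)^k},\qquad
\lambda^-=d\log\frac{\mu}{(\bar\zeta\,dx)^k}.
\]
The products $\mu\met\lambda^\pm$ are doubly polynomial. Since $F'\not\equiv0$, the field
\[
\K=\C\big(c,\,F,\,\lambda^+/\xi,\,\lambda^-/\xi\big)
\]
has transcendence degree exactly two. Let $V$ be a smooth projective surface with function field $\K$, on which $c:V\to\PP$ is a morphism. Because $dF/F=\lambda^++\lambda^-$ and $\met=\xi^2/F$, the differentials $\xi,\met,\mu,\lambda^\pm$ come from rational differentials along the fibres of $c$.

\smallskip\noindent\emph{Step 3: The normal lines form a ruling.}
We claim that every interval of $\gamma$ contains a subinterval $J$ for which there is $u\in\K$ such that $\K=\C(c,u)$ and, on $J\times I$, $u$ is a function of $x$ alone with $u'\neq0$.

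Elements of $\K$ are rational in $c$, with coefficients smooth in $x$. On a suitable subinterval $J$, common factors can be cancelled smoothly by Euclid's algorithm. This gives a smooth map $\Phi:J\times\PP\to V$ such that each $\Phi(x,\cdot)$ is a holomorphic section of $c$. Let $C_x$ be its image. We may assume $F'(x,\cdot)\not\equiv0$ on $J$. Then $\partial_x\Phi$ is a nonzero holomorphic section of the normal bundle of $C_x$, and the number of its zeros is the self-intersection number $C_x^2\geq0$. Choose the model $V$ and the subinterval $J$ so that this number is minimal.

Suppose that it is positive. After shrinking $J$, one zero is given by a smooth function $c=z(x)$, has constant multiplicity $j\geq1$, and either $z$ is constant or $z$ is finite with $z'\neq0$. If $z$ is constant, all $C_x$ pass through one point, and blowing it up lowers $C_x^2$. So $z'\neq0$.

Outside finitely many fibres, the zeros and poles of the nonzero differentials among $\met,\mu,\lambda^\pm$ form a smooth curve transversal to the fibres. Shrink $J$ so that $\Phi(x,z(x))$ avoids those fibres, and either avoids this curve or stays on it. Let $(c,v)$ be local coordinates on $V$, with the curve given by $v=0$ in the second case. At $c=z(x)$ the function $\partial_x(v\circ\Phi)$ vanishes to order $j$ in $c$. In the second case $v\circ\Phi$ vanishes to order $j+1$, since $z'\neq0$. Each of our nonzero differentials $\sigma$, of weight $w$, is a unit times $v^a\,dv^w$, with $a=0$ in the first case. Its order in $c$ at $z(x)$ is therefore $o(\sigma)=a(j+1)+wj$, so that
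\begin{equation}\label{eq:divide}
j+1\quad\text{divides}\quad o(\sigma)+w .
\end{equation}
Now $o(\mu)+k\in\{k,2k+1\}$ is odd, and $o(\met)+2\in\{2,3,4\}$. Hence $j+1=3$ and $o(\met)=1$. As $E\geq0$ for real $c$, the simple zero $z$ is not real, and $\operatorname{Re}z=-r$ by \eqref{eq:zeta}. One of $\lambda^\pm$ then has the form
\[
\Big(a_0(x)+\frac{(k+1)\,r'}{c+r}+\frac{k\,\bar z'}{c-\bar z}\Big)dx .
\]
It is nonzero and regular at $c=z$, so by \eqref{eq:divide} it vanishes there at least to second order. Differentiating in $c$ and using $z+r=(z-\bar z)/2$, we get $k\bar z'=4(k+1)\operatorname{Re}z'$. This forces $z'=0$, a contradiction.

Thus $C_x^2=0$. A smooth rational curve of self-intersection zero on a smooth projective surface is a fibre of a morphism $u$ onto a smooth curve \cite[Proposition V.4.3]{BHPV}. The $C_x$ are homologous, so all of them are fibres of the same $u$. Since $c$ has degree one on the fibres, $(c,u)$ is birational. A general line $\tilde x=\mathrm{const}$ crossing $J\times I$ where $X_c\ne0$ gives a rational curve in $V$ on which $u$ is not constant. So the target of $u$ is $\PP$, and the claim follows after shrinking $J$ once more. The same claim holds on $\tilde\gamma$.

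\smallskip\noindent\emph{Step 4: The rulings are global.}
Fix such a $u$. Let $J$ now be a component of the open subset of $\gamma$ on which $u$ is independent of $c$ and is an immersion into $\PP$. Choose $\tilde u$ and $\tilde J$ in the same way on $\tilde\gamma$, with $\tilde J\cap\psi_0(J)\neq\emptyset$. Any two generators of $\K$ over $\C(c)$ are related by a M\"obius transformation with coefficients in $\C(c)$. In particular $\tilde u=R_c(u)$ for such an $R_c$.

Suppose that $x_*\in\partial J$ and $\psi_c(x_*)\in\tilde J$. Perturbing $c$, we may assume that $R_c$ is invertible. Then $u=R_c^{-1}(\tilde u)$ is smooth near $(x_*,c)$ with $u'\neq0$, after replacing $u$ by $1/u$ if necessary. By Step 3, locally on a dense open set, $u$ is a M\"obius image of a generator that is independent of $c$. There $\dot u$ is a quadratic polynomial in $u$ with coefficients depending only on $c$. By continuity,
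\[
\Big(\frac1{u'}\,\partial_x\Big)^3\dot u=0
\]
near $(x_*,c)$. This is a linear differential equation in $x$, and $\dot u=0$ for $x\in J$. Hence $\dot u=0$ near $(x_*,c)$. Since $u$ is rational in $c$, it follows that $x_*\in J$, a contradiction. The same argument applies to $\partial\tilde J$.

The connected open sets $\{x\in J\}$ and $\{\tilde x\in\tilde J\}$ of the strip intersect, and neither meets the boundary of the other. So they coincide, and as in Step 2 we get $J=\gamma$ and $\tilde J=\tilde\gamma$.

\smallskip\noindent\emph{Step 5: The M\"obius transformations are rotations.}
We can write $\met=\epsilon(u,c)\,du^2$, with $\epsilon$ polynomial in $c$ and rational in $u$. Apart from finitely many $c$, the poles of this quadratic differential on $\PP$ do not depend on $c$. The same is true in terms of $\tilde u$. For a general $c_0\in I$, the transformations $R_{c_0}^{-1}R_c$ therefore fix every pole. They are not all the identity, so there are at most two poles. Their orders add up to at least four, so one has order at least two, and we place it at $u=\infty$.

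This pole is at infinite distance for the metric $|\met|$ at $c=c_0$. As $\gamma$ has finite length, $u(\gamma)$ is bounded. The affine maps $R_{c_0}^{-1}R_c$ map this bounded set onto itself, so they are rotations about its circumcentre, which we take to be $0$. By continuity,
\[
u\circ\psi_{c_0}^{-1}\psi_c=e^{it(c)}u,\qquad du(X_c)=i\,\dot t\,u
\]
for all $c\in I$. The $X_c$ have no common zero, so $|u|$ is a positive constant. Thus $\arg u$ is a parameter on $\gamma$ in which $\psi_{c_0}^{-1}\psi_c$ is the translation by $t(c)$. If $\gamma$ were an arc, this parameter would range over all of $\R$, and the length would be infinite. So $\gamma$ is closed.
\end{proof}

\subsection{Conditions transversal to the curve}
Assume now that $\psi_c(x)=x+t(c)$ on $\gamma$, with $t$ not constant. For a quantity $Q$ along $\gamma$ write
\[
[Q]=Q(x,c)-\tilde Q(x+t(c),c).
\]
Then $[G]=[E]=[T]=0$. If $Q,\tilde Q$ are independent of $c$ and $[Q]=0$, differentiation in $c$ shows that both equal the same constant. We need two more conditions, which come from derivatives of $\psi_c$ transversal to $\gamma$. Put $\delta=1$ if $k=1$ and $\delta=0$ otherwise.

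\begin{lemma}\label{lem:trans}
Consider a small rectangle of points $(x,c)$ on which $H$, $\beta$ and their counterparts at $x+t(c)$ do not vanish. Choose the signs of the principal frames so that $L,\tilde L>0$, and set $b=G/L$, which is independent of $c$.
\begin{enumerate}
\item[(a)] With $\chi=[b\alpha]/E$, there are smooth $q,\tilde q$, independent of $c$, such that
\begin{equation}\label{eq:a}
[q]=\frac{k}{k+2}\,\chi'+\frac{G'}{G}\,\chi-\frac1G\Big[b^2\Theta'+\delta\Big(\frac{cL}{\beta}-\frac{\alpha^2}{\beta^2}\Big)\Big].
\end{equation}
\item[(b)] If $\alpha=\tilde\alpha$ and $b=\tilde b$ are constants, there are also such $q,\tilde q$ with
\begin{equation}\label{eq:b}
[q]=\frac{\alpha^2}{L}\,[\beta^{-2}]-c\,[\beta^{-1}].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Near the points considered the principal frame is smooth and $e_1$ is transversal to $\gamma$. Let $\kappa_1$ be its principal curvature. Extend $x$ to be constant along the integral curves of $e_1$, and take $y$ as in \eqref{eq:G}. The principal coframe of $g_c$ is
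\[
\omega_1=(1+c\kappa_1)(b\,dy+\alpha\,dx),\qquad \omega_2=L\,dx ,
\]
where $b,\alpha,L$ and $\beta=\dot L$ extend the functions of the same names, and only $L$ depends on $c$. The coefficient of $c^2$ in $\omega_1\wedge\omega_2$ is $K\,dA$, so
\[
\kappa_1b\beta=y^k,\qquad G=(b+cy^k/\beta)\,L .
\]
The connection form $\varpi=de_1\cdot e_2=\varpi_1dx+\varpi_2dy$ is independent of $c$, and $\varpi_1=\Theta'$ on $\gamma$. The structure equations $d\omega_1=\varpi\wedge\omega_2$ and $d\omega_2=-\varpi\wedge\omega_1$ give
\[
(\beta-\kappa_1L|_{c=0})\,\varpi_2=\alpha\,\partial_y\kappa_1-b\,\partial_x\kappa_1,\qquad
\partial_yL=(1+c\kappa_1)(b\varpi_1-\alpha\varpi_2).
\]
It follows that
\begin{gather}
\varpi_2=\frac{k\alpha}{b\beta^2}\,y^{k-1}+O(y^k),\label{eq:conn}\\
\partial_yG=G\,\frac{\partial_yb}{b}+b^2\Theta'+\delta\Big(\frac{cL}{\beta}-\frac{\alpha^2}{\beta^2}\Big)\quad\text{on }\gamma.\label{eq:Gy}
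\end{gather}
Write $\psi_c=(\tilde x,\tilde y)$. It preserves curvature and area, that is,
\begin{equation}\label{eq:pres}
\tilde y^k\,d\tilde y\wedge d\tilde x=y^k\,dy\wedge dx,\qquad G=\tilde G\,(y/\tilde y)^k .
\end{equation}

(a) On $\gamma$ we have $g_c(\partial_x,\partial_y)=b\alpha$, so $\tilde x=x+t+\chi y+O(y^2)$. The first equation in \eqref{eq:pres} gives $\tilde y=y-\chi'y^2/(k+2)+O(y^3)$. The second then gives $[\partial_yG]=\chi G'+\frac{k}{k+2}\chi'G$. By \eqref{eq:Gy} this is \eqref{eq:a}, with $q=\partial_yb/b$.

(b) Define $\theta$ by $\psi_c^*(\tilde\omega_1+i\tilde\omega_2)=e^{i\theta}(\omega_1+i\omega_2)$. Then $d\theta=\varpi-\psi_c^*\tilde\varpi$, and by hypothesis $\theta=0$ on $\gamma$. The $dy$-components of these equations are
\begin{align*}
\tilde L\,\partial_y\tilde x&=(b+cy^k/\beta)\sin\theta,\\
\partial_y\theta&=\varpi_2-\tilde\varpi_2\,\partial_y\tilde y-\tilde\varpi_1\,\partial_y\tilde x,\\
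(\tilde b+c\tilde y^k/\tilde\beta)\,\partial_y\tilde y+(1+c\tilde\kappa_1)\,\tilde\alpha\,\partial_y\tilde x&=(b+cy^k/\beta)\cos\theta .
\end{align*}
The first two and \eqref{eq:conn} give $\partial_y\theta=O(\theta)+O(y^{k-1})$. Hence $\theta=O(y^k)$, and more precisely
\[
\theta=\frac{\alpha}{b}\,[\beta^{-2}]\,y^k+O(y^{k+1}),\qquad
\partial_y\tilde x=\frac{\alpha}{L}\,[\beta^{-2}]\,y^k+O(y^{k+1}).
\]
So $\tilde x=x+t+O(y^{k+1})$, and $\tilde y=y+O(y^{k+2})$ by \eqref{eq:pres}. Comparing the coefficients of $y^k$ in the third equation gives \eqref{eq:b}, where $q$ is the coefficient of $y^k$ in $b$.
\end{proof}

We shall use the lemma as follows. Suppose that $t$ extends analytically to $\R$, and that the right-hand side $\Psi$ of \eqref{eq:a} or \eqref{eq:b} extends meromorphically to a neighbourhood of $\C\times\R$ in $\C^2$. The equations
\[
\dot\Psi=-\dot t\,\tilde q'(x+t),\qquad \Psi'=q'(x)-\tilde q'(x+t)
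\]
at one general value of $c$ extend $\tilde q'$ and $q'$ meromorphically to $\C$, and they then hold identically. We conclude:
\begin{enumerate}
\item[(P)] The poles of $\Psi'$ lie on curves $x=\mathrm{const}$ or $x+t(c)=\mathrm{const}$, and the principal part of $\Psi$ at a fixed $x=p$ is the same for all general $c$.
\end{enumerate}
Changing the origin of $c$ only changes $q$ and $\tilde q$ in \eqref{eq:a} and \eqref{eq:b}.

\subsection{Only circles can slide}

\begin{proposition}\label{prop:circle}
Let $\gamma$ be a parabolic curve of odd order. Either $X_c=0$ on $\gamma$ for all $c$, or $\gamma$ is a circle, $X_c=\dot t(c)\,\partial_x$ on $\gamma$, and $B_c=0$ at the points of $\gamma$ for all $c$.
\end{proposition}

\begin{proof}
Assume that the first alternative fails, and use the parameters of Lemma \ref{lem:translation}. For $Q=G,E,T$ the Fourier coefficients in $x$ are polynomials in $c$, and at frequency $j$ they satisfy $Q_j=e^{ijt}\tilde Q_j$. Suppose that $Q_j\not\equiv0$ for some $j\ne0$. Then $e^{ijt}$ is a nonconstant rational function, of modulus one on $\R$. So $t$ extends analytically to $\R$, and $[G]=[E]=[T]=0$ for all real $c$. Among the frequencies for which $e^{ijt}$ is rational, its degree is proportional to $|j|$.

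\smallskip\noindent\emph{Step 1: Normal form if $G$ depends on $x$.}
Since $G$ is affine in $c$, it then has only one pair of nonzero frequencies. We rescale $x$ to make them $\pm1$, so that $e^{it}$ has degree one. After dilating $\R^3$, moving the origins of $c,x,\tilde x$, and possibly exchanging the surfaces, $e^{it}=(c-i)/(c+i)$ and
\begin{equation}\label{eq:normal}
G=a_0(a_1+a_2c+c\cos x+\sin x),\qquad
\tilde G=a_0(a_1+a_2c+c\cos\tilde x-\sin\tilde x),
\end{equation}
with real constants and $a_0>0$. Since $G>0$ for $c\in I$, we have $(a_1,a_2)\neq(0,0)$. Let $x=z(c)$ be a branch of complex zeros of $G$. If $z$ were constant, then $\cos z=-a_2$ and $\sin z=-a_1$, so $z$ would be real, contradicting $G>0$. Likewise $z+t$ is not constant.

The function $E$ is a trigonometric polynomial of degree at most two. By \eqref{eq:zeta}, $E=\alpha^2+mG^2$, where $m=\ddot E/(2\dot G^2)$ and $\alpha^2$ are meromorphic in $x$ and independent of $c$. Thus $[\alpha^2]=-[m]\,G^2$. Differentiating in $c$ and setting $x=z(c)$ shows that $\tilde\alpha^2$ is constant. Setting $x=z(c)$ without differentiating shows that $\alpha^2$ is the same constant. Then $[m]=0$, so $m=\tilde m$ is constant too.

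\smallskip\noindent\emph{Step 2: $G$ does not depend on $x$.}
We exclude the normal form in three cases.

Suppose first that $m=0$. Then $S\gamma'=0$, $E$ is constant, and $T$ is independent of $c$ and hence constant. Where $H\neq0$, the offset of $\gamma$ is a line of curvature with principal curvature $0$, and the other principal curvature is $\dot G/G$. The Codazzi equation gives
\[
|\kappa_g|\,(\dot G/G)^2=|\nabla K_c|=\delta\sqrt E/G^2 .
\]
Since $\dot G$ is not constant, $\kappa_g=0$. So $\gamma$ is a straight line in $\R^3$, although it is closed.

If $m>0$, we apply Lemma \ref{lem:trans}. Here $b=\tilde b=m^{-1/2}$, $L=G/b$, $\tilde\alpha=\pm\alpha$, and
\[
\beta=\frac{a_0}{b}(a_2+\cos x),\qquad \tilde\beta=\frac{a_0}{b}(a_2+\cos\tilde x).
\]

Suppose next that $\tilde\alpha=\alpha$, and let $\Psi$ be the right-hand side of \eqref{eq:b}. If $\alpha=0$, its principal part at a complex zero of $\beta$ depends on $c$, contrary to (P). If $\alpha\neq0$, then (P) requires $[\beta^2]=0$ at $x=z(c)$. Put $c=\cot\vartheta$ and $v=x-\vartheta$, so that $t=-2\vartheta$. At a zero of $G$ we have $\cos v=-a_1\sin\vartheta-a_2\cos\vartheta$, and
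\[
[\beta^2]=-4\,(a_0/b)^2\sin v\,\sin^2\vartheta\,(a_2\sin\vartheta-a_1\cos\vartheta).
\]
This does not vanish identically, because $(a_1,a_2)\neq(0,0)$.

Suppose finally that $\tilde\alpha=-\alpha\neq0$. Then $\chi=2b\alpha/(\alpha^2+L^2)$, and $[T]=0$ gives $[b^2\Theta']=-\chi G'$. The right-hand side of \eqref{eq:a} becomes
\[
\Psi=\frac{k}{k+2}\,\chi'+2\,\frac{L'}{L}\,\chi-\frac{\delta}{G}\Big[\frac{cL}{\beta}-\frac{\alpha^2}{\beta^2}\Big].
\]
Let $x=p(c)$ be a branch of solutions of $L=i\alpha$. There $\chi'$ has a pole of higher order than $\chi$. If neither $p$ nor $p+t$ is constant, the last term is regular there for general $c$, which contradicts (P). By symmetry we may assume that $p$ is constant. Then $\beta(p)=0$ and $a_1+\sin p$ is not real, so $\sin p\neq0$ and $\beta'(p)\neq0$. The coefficient of $(x-p)^{-2}$ in $\Psi$ is
\[
\frac{k}{k+2}\cdot\frac{i\,b^2}{a_0(\cos p-c\sin p)}+\frac{\delta\,\alpha}{i\,b\,\beta'(p)^2}.
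\]
It depends on $c$, again contrary to (P).

\smallskip\noindent\emph{Step 3: Normal form if $E$ depends on $x$.}
By Step 2, $H=\tilde H$ is constant. If it is zero, $E$ and $T$ are independent of $c$ and hence constant, and we pass to Step 5. Otherwise we move the origin of $c$ so that
\[
G=a_0c,\qquad L=\beta c,\qquad E=\alpha^2+c^2\beta^2,\qquad T=\Theta'E+cw,
\]
where $a_0\neq0$ is constant and $w=\alpha\beta'-\alpha'\beta$. We work on the universal cover of $\gamma$. If $E$ is independent of $x$, then $w=\tilde w=0$ and $[\Theta']=0$. So $T$ is independent of $x$, and we again pass to Step 5.

Suppose that $E$ depends on $x$. Its Fourier coefficients are affine in $c^2$. So it has only one pair of nonzero frequencies, which we rescale to $\pm2$, and $t$ is even. Separating the even and odd parts of $[T]=0$, we find that $\Theta'=\tilde\Theta'$ and $w=\tilde w$ are constants. If $w=0$, each of $E,\tilde E$ is a function of $x$ times a real polynomial in $c$, and $e^{2it}$ is constant. So $w\neq0$.

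The functions $\alpha^2$, $\beta^2$ and
\[
\alpha\beta=\frac{\alpha^2(\beta^2)'-\beta^2(\alpha^2)'}{2w}
\]
are quadratic forms in $(\cos x,\sin x)$, and the first two are not proportional. By unique factorization, $\alpha$ and $\beta$ are linearly independent linear forms in $(\cos x,\sin x)$. The same holds for $\tilde\alpha$ and $\tilde\beta$. Move the origin of $\tilde x$ so that $t(0)=0$. Then $\tilde\alpha=\pm\alpha$. The forms $\beta$ and $\tilde\beta$ are not proportional, for otherwise $w=\tilde w$ would give $\tilde\beta=\pm\beta$, so that $\tilde E=E$ and $t$ would be constant.

\smallskip\noindent\emph{Step 4: $E$ does not depend on $x$.}
In the situation just described, $b=a_0/\beta$, and the right-hand side of \eqref{eq:a} is
\[
\Psi=\frac{k}{k+2}\,\chi'-\frac{[\rho]}{a_0c},\qquad \rho=\frac{a_0^2\Theta'-\delta\alpha^2}{\beta^2}.
\]
Since $\chi$ has no pole along $c=0$, (P) gives $\rho'=\tilde\rho'$. As $\beta$ and $\tilde\beta$ have no common zero, $\rho$ and $\tilde\rho$ have no poles. Their common numerator, viewed as a quadratic form in $(\cos x,\sin x)$, is thus a multiple of both $\beta^2$ and $\tilde\beta^2$, so it is zero. Evaluating it at a zero of $\alpha$ gives $\Theta'=0$.

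Hence $e_1$ is a constant vector of $\R^3$ along $\gamma$. Let $x_0$ be a zero of $\beta$, necessarily simple. Near $\gamma(x_0)$ consider the functions $n_j=\n_1\cdot e_j(x_0)$, $j=1,2$, which represent the Gauss map in a chart. We have $n_1=0$ on $\gamma$. Moreover $dn_2\neq0$, and $n_2|_\gamma$ has a nondegenerate critical point at $x_0$, since $\n_1'=\beta e_2$. So there are arbitrarily short arcs of level curves of $n_2$ near $\gamma(x_0)$ which meet $\gamma$ exactly in their two ends. By Rolle's theorem, $dn_1\wedge dn_2=0$ at an interior point of each. These are zeros of $K$ off $\gamma$ accumulating at a regular zero, which is impossible.

\smallskip\noindent\emph{Step 5: Conclusion.}
We now know that $G,E,T$ are independent of $x$. Let $\tau,\nu$ be the unit tangent and conormal of $\gamma$ for $g_c$. Then $\kappa_g$, $h_c(\tau,\tau)=\dot E/(2E)$ and $\tr h_c=\dot G/G$ are constant along $\gamma$, and agree with their counterparts on $\M_2^c$. Since $\det h_c=0$, also $h_c(\tau,\nu)$ is constant. So the Darboux frame moves by a one-parameter group of rigid motions. As $\gamma$ is closed, this is a group of rotations. Thus $\gamma$ is a circle, the normals lie in the planes through its axis, and $h_c(\tau,\nu)=0$. The same holds on $\M_2^c$, so $B_c=0$ on $\gamma$.
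\end{proof}

\section{Rigidity of surfaces with isometric offsets}
The second alternative of Proposition \ref{prop:circle} does occur, since the offsets of a surface of revolution can be rotated independently. To handle it we first show that the equation $B_c=0$ propagates across a closed orbit of the sliding field.

\begin{lemma}\label{lem:collar}
Let $I'\subset I$ be a compact interval with $0$ in its interior, and let $\gamma$ be a nonconstant closed orbit of $X_0$. If $B_c=0$ for all $c\in I'$ on a collar on one side of $\gamma$, then the same holds on a neighbourhood of $\gamma$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:shift}, $X_0$ is an infinitesimal rigid motion on the collar. It has a closed orbit, so it is a rotation, and the collar lies on a surface of revolution. Take Fermi coordinates $g_c=dy^2+\ell^2dx^2$ at $\gamma$, with the collar on the side $y<0$ and $X_0=\partial_x$ there. Let $u,v,w$ be the $11$, $12$ and $22$ components of $B_c$ in the frame $(\ell^{-1}\partial_x,\partial_y)$, and let $A_{ij}$ be those of $A=h_c+\psi_c^*\tilde h_c$. Then $u,v,w,A_{12}$ and $\partial_xA_{ij}$ are flat along $\gamma$. The Codazzi equations read
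\begin{equation}\label{eq:codazzi}
\ell\,\partial_yu=\partial_xv+(w-u)\,\partial_y\ell,\qquad
\ell\,\partial_yv=\partial_xw-2v\,\partial_y\ell .
\end{equation}

The curvature is constant on $\gamma$, and $\gamma$ avoids $\mathcal N$. So $K_c$ is $y^k$ times a function without zeros, for some $k\geq0$. If $K>0$ for small $y>0$, there is nothing left to do: we show in Step 1 of the proof of Theorem \ref{thm:main}, without using this lemma, that $B_c=0$ wherever $K>0$. Suppose then that $K<0$ for small $y>0$.

Since $A_{11}A_{22}-4K_c$ is flat, $A_{11}$ and $A_{22}$ are powers of $y$ times functions without zeros. So \eqref{eq:gauss} takes the form
\[
w=\rho u+\epsilon v,\qquad \rho=-A_{22}/A_{11}=y^m\rho_0,
\]
with $\rho_0$ smooth and positive and $\epsilon$ smooth and flat. We claim that $m\geq-1$. This is clear if $A_{11}\neq0$ on $\gamma$. Otherwise the circle $\gamma$ has zero normal curvature, so $\partial_y\ell\neq0$. The Codazzi equation for $A$ shows that $\partial_y(\ell A_{11})-A_{22}\,\partial_y\ell$ is flat, whence $m=-1$.

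For small $y>0$ set
\[
\mathcal E(y)=\oint(\rho u^2+v^2)\,\ell\,dx .
\]
Differentiate and insert \eqref{eq:codazzi}. The terms containing $x$-derivatives add up to
\[
\oint(2\rho u\,\partial_xv+2v\,\partial_xw)\,dx=\oint v^2\,\partial_x\epsilon\,dx .
\]
Using $\rho\leq C/y$ and $|\partial_y\rho|\leq C\rho/y$ in the other terms, we obtain $\partial_y\mathcal E\leq C\mathcal E/y$. So $y^{-C}\mathcal E$ is nonincreasing. It tends to zero as $y\to0$, because $u$ and $v$ are flat. Hence $B_c=0$ for small $y>0$. The orders of $A_{11}$ and $A_{22}$ are those of the principal curvatures and do not depend on $c$, so the neighbourhood can be chosen uniformly for $c\in I'$.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:main}
Let $\M_1,\M_2$ be closed connected smooth immersed surfaces in $\R^3$ with unit normal fields, and let $\M_1$ be of finite type. There is a set $\Sigma\subset I_0$, without accumulation points in $I_0$, such that for $c\in I_0\setminus\Sigma$ every isometry $\M_1^c\to\M_2^c$ is induced by a congruence of $\M_1$ and $\M_2$.

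In particular, suppose that $\M_1$ is real-analytic, or that $0$ is a regular value of its Gauss curvature. If $\M_1^c$ and $\M_2^c$ are isometric for infinitely many $c$ in a compact subinterval of $I_0$, then $\M_1$ and $\M_2$ are congruent.
\end{theorem}

\begin{proof}
Take $\Sigma$ from Lemma \ref{lem:family}, and extend the given isometry to a smooth family $\psi_c$, $c\in I$. By Bonnet's theorem it suffices to show that $B_c=0$ for all $c\in I$.

Let $U^+$ be the interior of the closure of $\{K>0\}$, and let $U^-$ be the complement of this closure. Their common boundary $\Gamma$ consists of parabolic curves of odd order and points of $\mathcal N$. If a smooth vector field vanishes on $\Gamma$, its divergence has integral zero over each of $U^\pm$. Indeed, its restriction to $U^\pm$, extended by zero, is a Lipschitz field on a closed surface.

\smallskip\noindent\emph{Step 1: Positive curvature.}
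Each component of $\{K>0\}$ is mapped by all $\psi_c$ onto one component of $\{\tilde K>0\}$. The areas of the two agree for all $c$. Differentiating in $c$, so do their total mean curvatures. Hence the definite forms $h_c$ and $\psi_c^*\tilde h_c$ have the same sign there. They also have the same determinant, so the eigenvalues of one relative to the other are $\lambda$ and $1/\lambda$ with $\lambda>0$. As in \cite{Her},
\[
\det B_c=K_c\,(2-\lambda-1/\lambda)\leq0,
\]
with equality only if $B_c=0$. By Proposition \ref{prop:circle}, $(\Cof B_c)X_c$ vanishes on $\Gamma$. The first identity in \eqref{eq:div} gives $\int_{U^+}\det B_c\,dA_c=0$. So $B_c=0$ on $U^+$ for all $c\in I$.

\smallskip\noindent\emph{Step 2: Negative curvature without sliding.}
Fix $c\in I$, and suppose that $X_c=0$ on $\Gamma$. The second identity in \eqref{eq:div} gives
\[
\int_{U^-}\big(K_c|X_c|^2-2f_c^2\big)\,dA_c=0 .
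\]
Since $K_c<0$ on a dense subset of $U^-$, we get $X_c=0$ and hence $B_c=0$ on $U^-$. Thus $B_c=0$ everywhere.

\smallskip\noindent\emph{Step 3: A sliding circle.}
Suppose instead that $X_c$ does not vanish on $\Gamma$. After passing to offsets, this value is $c=0$. By Proposition \ref{prop:circle}, some parabolic curve $\gamma\subset\Gamma$ is a nonconstant closed orbit of $X_0$. Fix $I'$ as in Lemma \ref{lem:collar}, and let $Z$ be the interior of the set where $B_c=0$ for all $c\in I'$. By Step 1 and that lemma, $\gamma\subset Z$.

Let $\gamma_s$ be the curve reached from $\gamma$ along the normal geodesics of $g_0$ at signed distance $s$. Let $(s_-,s_+)$ be the largest interval about $0$ on which $\gamma_s\subset Z$ and $X_0$ has no zero on $\gamma_s$. In $Z$ the field $X_0$ is a Killing field. It therefore coincides with the Jacobi field $\partial_x\gamma_s$, and has constant length on each of these curves.

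If $s_+$ is finite, these two facts persist at $s=s_+$ by continuity. Were the length positive there, $\gamma_{s_+}$ would be a nonconstant closed orbit with a one-sided collar in $Z$, and Lemma \ref{lem:collar} would contradict maximality. So either $s_+=\infty$, or every normal geodesic has a focal point at $s_+$. The same holds for $s_-$. Every point of $\M_1$ is joined to $\gamma$ by a minimizing normal geodesic, which cannot pass beyond a focal point. Hence $Z$ is dense, and $B_0=0$ everywhere.
\end{proof}

We return to the model of \cite{IRS}. Let $\M_1,\M_2$ be embedded in a bounded Lipschitz domain $\Omega$, with signed distance functions $\dist_i$, outward normals $\n_i=\nabla\dist_i$ and projections $P_i=1-\n_i\otimes\n_i$. Up to constant weights, the penalty and the membrane energy are
\begin{align*}
E_{\mathrm{match}}[\phi]&=\int_\Omega\eta_\sigma(\dist_1)\,|\dist_2\circ\phi-\dist_1|^2\,dx,\\
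E_{\mathrm{mem}}[\phi]&=\int_\Omega\eta_\sigma(\dist_1)\,W\big((P_2\circ\phi)\,D\phi\,P_1+(\n_2\circ\phi)\otimes\n_1\big)\,dx .
\end{align*}
The cutoff $\eta_\sigma$ is positive exactly on $(-\sigma,\sigma)$, and $\sigma$ is smaller than the distance from each $\M_i$ to the singular set of $\dist_i$. We assume that $W$ is polyconvex and that, on the matrices which occur, it is nonnegative and vanishes exactly at rotations. For $E_{\mathrm{bend}}$ and $E_{\mathrm{vol}}$ see \cite[Section 3]{IRS}.

\begin{corollary}[Zeros of the membrane energy]\label{cor:energy}
Let $\M_1$ be of finite type, and let $\phi\in W^{1,p}(\Omega;\R^3)$, $p>3$, be injective with $E_{\mathrm{match}}[\phi]=E_{\mathrm{mem}}[\phi]=0$. Then on each $\M_1^c$, $|c|<\sigma$, $\phi$ is a rigid motion carrying $\M_1$ to $\M_2$. Unless $\M_1$ is a surface of revolution, this motion is independent of $c$.

If $\M_1$ and $\M_2$ are not congruent, then $E_{\mathrm{match}}+E_{\mathrm{mem}}$ is bounded away from zero on every sublevel set of $E_{\mathrm{vol}}$ in $\mathrm{id}+W^{1,p}_0(\Omega;\R^3)$.
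\end{corollary}

\begin{proof}
We have $\phi(\M_1^c)\subset\M_2^c$ for $|c|<\sigma$. For almost every $c$, the restriction of $\phi$ is a Sobolev map whose differential is almost everywhere an orientation-preserving isometry. It is therefore Lipschitz, and such a map is a smooth local isometry \cite[Theorem 1.1]{KMS}. Being injective, it is an isometry onto $\M_2^c$. By Theorem \ref{thm:main} it is induced by a congruence for almost every $c$, and by continuity for every $c$. This congruence preserves orientation and depends continuously on $c$. The symmetry group of $\M_1$ is a compact Lie group, so it is finite unless $\M_1$ is a surface of revolution. This proves the first part.

If the second part failed, a sequence with bounded $E_{\mathrm{vol}}$ and $E_{\mathrm{match}}+E_{\mathrm{mem}}\to0$ would have a subsequence converging weakly and uniformly to some $\phi$ with $E_{\mathrm{match}}[\phi]=0$. Its members eventually keep the band at a fixed distance from the singular set of $\dist_2$. Along such sequences $E_{\mathrm{mem}}$ and $E_{\mathrm{vol}}$ are lower semicontinuous, and deformations in this class with finite $E_{\mathrm{vol}}$ are injective \cite[proof of Theorem 4.2, Steps 2 and 5]{IRS}. The first part then yields a congruence.
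\end{proof}

\begin{remark}
Both curvature classifications proposed in \cite{IRS} commute with rotations. So the deformations in the first part of Corollary \ref{cor:energy} also satisfy $E_{\mathrm{bend}}[\phi]=0$. For surfaces of finite type in $\R^3$, the bending term is thus not needed to tell shapes apart. We make no claim about the size of the lower bound as $\sigma\to0$.
\end{remark}

\begin{remark}
Finite order of vanishing enters through the differential $\mu$, Lemma \ref{lem:trans} and Lemma \ref{lem:collar}. We do not know whether Theorem \ref{thm:main} holds for all closed smooth surfaces.
\end{remark}

\subsection{Failure of rigidity in related situations}
The following examples show that dimension, compactness and the exceptional set all matter.

\begin{example}[Plane curves]
The offset of a simple closed plane curve of length $l$ has length $l+2\pi c$. So any two such curves of equal length have isometric offsets, and matching these by arclength makes $E_{\mathrm{match}}$ and $E_{\mathrm{mem}}$ vanish. In the plane the bending term cannot be dispensed with. The cylinders over the two curves are complete surfaces in $\R^3$ with isometric offsets, and in general they are not congruent.
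\end{example}

\begin{example}[Sliding with negative curvature]
Let $\M_1$ be the helicoid $(y\cos x,y\sin x,x)$, and let $\M_2$ be the same surface with the opposite normal, so that $\tilde g_c=g_{-c}$. The coefficients $g_{xx},g_{xy},g_{yy}$ of $g_c$ are independent of $x$. The coefficient $g_{xy}$ is odd in $c$ and the other two are even. Hence
\[
\psi_c(x,y)=\Big(x+2\int_0^y\frac{g_{xy}}{g_{xx}}\,dy,\ y\Big)
\]
is a smooth family of isometries $\M_1^c\to\M_2^c$, with $B_0=2h_0\neq0$. So sliding can reverse the second fundamental form although $K<0$ everywhere, and the first assertion of Theorem \ref{thm:main} has no local version.
\end{example}

\begin{example}[Exceptional distances]
The tight surfaces of \cite{GQRZ} and the analytic tori of \cite{BHS} are of finite type, isometric and not congruent. For these pairs $0\in\Sigma$, so the exceptional set cannot be omitted. By Theorem \ref{thm:main}, their offsets fail to be isometric for all sufficiently small $c\neq0$. For the tori this happens even though, by \eqref{eq:offset}, the given correspondence preserves the area element and both principal curvatures of every offset.
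\end{example}

\end{document}
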